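# One negative eigenvalue can rule out SDP relaxations that are exact for all linear terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a nonconvex quadratic function under convex quadratic constraints, and ask for a semidefinite programming (SDP) relaxation that is exact for every linear term of the objective. The relaxation may have any size and may depend arbitrarily on the Hessian and the constraints. Such relaxations exist over one ellipsoid and over any polytope. We prove that they can fail to exist when the Hessian has a single negative eigenvalue. For almost every intersection of ellipsoids in $\mathbb R^n$, $n\ge 8$, having a point with $n-1$ active constraints, this happens on a nonempty open set of Hessians. We give an explicit instance with eight variables and seven ellipsoids that is stable under perturbation of all its data. For every $r$, we also construct an instance with $r$ negative eigenvalues for which a semialgebraic family of bounded-size SDP subproblems needs exactly $r$ branching parameters to be exact for all linear terms.

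## 1. Introduction.

This paper concerns the problem

$$
\begin{aligned}
v(p)=\min\quad & x^TPx+p^Tx,\\
\text{s.t.}\quad & g_i(x)=x^TQ_ix+q_i^Tx-c_i\le 0,\quad i=1,\dots,m,
\end{aligned}\tag{QCQP}
$$

where $P\in\mathbb R^{n\times n}$ is symmetric with $r$ negative eigenvalues and $Q_i\succeq0$. The feasible region $\mathcal F$ is assumed nonempty and bounded. When every $Q_i$ is positive definite, (QCQP) is the generalized Celis-Dennis-Tapia (CDT) problem.

(QCQP) is NP-hard already for $r=1$ [12]. Zhou and Deng [21] exploited a small $r$ by combining an SDP relaxation in an $r\times r$ matrix variable with spatial branching on $r$ linear forms. They also gave a case in which no branching is needed. Several feasible regions are known to admit a relaxation that is exact for all $p$: one ellipsoid [19], a ball with nonintersecting linear cuts [5], two balls [4], and every polytope [16]. Wang and Kılınç-Karzan [20] gave further sufficient conditions for the classical SDP relaxation. Nie [11] proved that Lasserre's hierarchy [10] is exact at a finite level for generic data, under an archimedean assumption.

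We ask whether a sufficiently strong SDP can always replace branching when $r$ is small. NP-hardness does not decide this, because we put no bound on the size of the SDP. Indeed, the hard instances of [12] are posed over polytopes. The constraints of the relaxation must be independent of $p$, since otherwise the inequality "objective $\ge v(p)$" would itself be an exact relaxation. Throughout, *exact* means exact for every $p$.

The answer is negative even for $r=1$. Let $n\ge8$, and take almost any intersection of ellipsoids.

- If some feasible point has $n-1$ active constraints, then a nonempty open set of matrices $P$ with $r=1$ admits no exact SDP relaxation (Theorem 3.4(i)).
- If some feasible point has seven active constraints, then no single bound on the size of an exact relaxation holds for all $P$ with $r=1$ (Theorem 3.4(ii)).

We then determine the worst-case number of branching parameters. Fixing $r$ linear forms always leaves a convex problem. Theorem 4.2 gives instances for which no semialgebraic family of bounded-size SDPs with fewer than $r$ parameters is exact. In this sense, the branching dimension of [21] cannot be lowered by strengthening the relaxation.

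The closest earlier results are Scheiderer's counterexamples [18] to the conjecture of Helton and Nie [9] that all convex semialgebraic sets are SDP representable, and the theorem of Bodirsky, Kummer and Thom [2] that the $5\times5$ copositive cone is not. Those sets encode whole spaces of nonconvex objectives, whereas our Hessian is fixed. Scheiderer places a nonnegative polynomial that is not a sum of squares at a smooth point of a variety, which requires two degenerate directions. A nonsingular Hessian with $r=1$ leaves only one, and convex hulls of curves are SDP representable [17].

We obtain the second variable from the slack of a constraint whose multiplier vanishes. The passage from an SDP to sums of squares of semialgebraic functions, followed by a local expansion, comes from [18]; see also [7]. The use of a polynomial that is not a sum of squares even with fractional exponents comes from [2]. Our contribution is the boundary obstruction, its realization with one negative eigenvalue, and the bound on the branching dimension.

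Section 2 develops the obstruction. Section 3 applies it to the generalized CDT problem and gives the explicit instance. Section 4 treats branching, and Section 5 concludes.

We write $A\bullet B=\operatorname{trace}(A^TB)$. A matrix $(M_{ab})$ has *psd rank at most $k$* if $M_{ab}=A_a\bullet B_b$ for positive semidefinite $k\times k$ matrices $A_a,B_b$. "Almost every" refers to Lebesgue measure on the data $(Q_i,q_i,c_i)$. We use quantifier elimination, cell decomposition, semialgebraic selection and the dimension formula for fibers as in [1, 6].

## 2. An obstruction to exact SDP relaxations.

A *shadow of order $k$* is a set $\mathcal R=\{\pi(y):A(y)\succeq0\}$, where $\pi$ and $A$ are affine maps and $A(y)$ is symmetric of size at most $k$. Affine images and intersections with affine subspaces do not increase the order. For $S\subseteq\mathcal F$ and $\mathcal R\subseteq\mathbb R^{n+1}$, put

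$$
\Gamma(S)=\{(x,x^TPx):x\in S\},\qquad v_{\mathcal R}(p)=\inf\{t+p^Tx:(x,t)\in\mathcal R\}.
$$

An *SDP relaxation* is a shadow containing $\Gamma(\mathcal F)$. It is *exact* if $v_{\mathcal R}=v$. The classical SDP relaxation, the relaxation of [21] with its additional linear cuts, and every level of Lasserre's hierarchy are SDP relaxations in this sense.

**Lemma 2.1.** ([8]) *Let the affine functions $\ell_a$ be nonnegative on a shadow $\mathcal R$ of order $k$, and let $z_b\in\mathcal R$. Then $(\ell_a(z_b))$ has psd rank at most $k+1$.*

*Proof.* Restrict $y$ to the affine hull of $\{y:A(y)\succeq0\}$ and remove the common kernel of the matrices $A(y)$. The matrix inequality becomes strictly feasible. SDP duality then gives $\ell_a(\pi(y))=Z_a\bullet A(y)+\gamma_a$ with $Z_a\succeq0$ and $\gamma_a\ge0$. Evaluate this identity at feasible preimages of the points $z_b$. □

### 2.1. A model problem on the half-plane.

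Give the monomial $u^as^b$ the *weight* $a+3b$. The monomials of weight at most five span

$$
\mathcal L=\operatorname{span}\{1,u,u^2,u^3,u^4,u^5,s,us,u^2s\}.
$$

Fix a positive definite quadratic form $\Phi$ in two variables. Let $\mathcal M$ be the set of polynomials in $\Phi(u^3,s)+\mathcal L$ that are nonnegative on the half-plane $s\ge0$. Choose $\kappa>0$ with $\Phi(a,b)\ge\kappa|ab|$ for all $a,b$, and define

$$
f_*(u,s)=\Phi(u^3-u,s)+\kappa(1-u^2)s.
$$

Since $u^2-1\le|u^3-u|$ for all $u$, we have $f_*\in\mathcal M$.

**Lemma 2.2.** *On $\mathbb R\times(0,\infty)$, the polynomial $f_*$ is not a finite sum of squares of functions $h_i=\sum_\theta h_{i,\theta}(u)s^\theta$, where the $h_{i,\theta}$ are real polynomials and $\theta$ ranges over a finite set of real numbers.*

*Proof.* Suppose $f_*=\sum_ih_i^2$, so that $|h_i|\le\sqrt{f_*}$. Letting $s\to0$ shows that only exponents $\theta\ge0$ occur. As $\lambda\to\infty$ we have $h_i(\lambda u,\lambda^3s)=O(\lambda^3)$. Hence every nonzero $h_{i,\theta}$ satisfies

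$$
\deg h_{i,\theta}+3\theta\le3.
$$

For $u_0\in\{-1,0,1\}$ we have $f_*(u_0,s)=O(s)$ as $s\to0$, so $h_{i,\theta}(u_0)=0$ whenever $\theta<1/2$. With the degree bound, this gives $h_{i,\theta}=0$ for $0<\theta<1/2$. It also shows that $h_{i,0}$ is a constant multiple of $u^3-u$ and that $h_{i,1}$ is constant.

Comparing the coefficients of $s^1$ therefore yields, for some constant $\gamma$,

$$
\kappa(1-u^2)=\sum_ih_{i,1/2}(u)^2+\gamma(u^3-u).
$$

Add the values at $u=2$ and $u=-2$. The left side gives $-6\kappa$ and the right side is nonnegative, a contradiction. □

The next lemma is the classical Puiseux expansion with a parameter.

**Lemma 2.3.** *Given finitely many semialgebraic functions on $\Omega=[-1,1]\times(0,1]$, there are $u_0\in(-1,1)$ and integers $N,b_0\ge1$ such that, for $u$ near $u_0$ and small $s>0$, each function is an absolutely convergent real series*

$$
\sum_{a\ge0,\ b\ge-b_0}\gamma_{ab}(u-u_0)^as^{b/N}.
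$$

*Proof.* By cell decomposition, the functions are continuous on some rectangle $I\times(0,s_0)$. Each function $h$ satisfies an equation $\Psi(u,s,h)=0$, where $\Psi$ is a squarefree polynomial of positive degree in its last variable. Let $\alpha(u,s)$ be its leading coefficient. Then $\alpha h$ is a root of a monic polynomial over $\mathbb R[u,s]$ with nonzero discriminant.

For all but finitely many $u_0\in I$, both $\alpha$ and this discriminant are powers of $s$ times polynomials that do not vanish at $(u_0,0)$. In this situation the Abhyankar-Jung theorem [13] states that the roots are convergent power series in $u-u_0$ and $s^{1/N}$ for some $N$. The roots are distinct for small $s>0$, so by continuity $\alpha h$ coincides with one of them. Divide by $\alpha$. The coefficients are real because $h$ is real, and $u_0,N,b_0$ can be chosen in common for all the functions. □

**Proposition 2.4.** *For every $k$ there are finite sets $\mathcal M_0\subset\mathcal M$, $Z\subset\Omega$ and a number $\delta>0$ such that no matrix within entrywise distance $\delta$ of $(f(\zeta))_{f\in\mathcal M_0,\,\zeta\in Z}$ has psd rank at most $k$.*

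*Proof.* Suppose otherwise. We derive a representation excluded by Lemma 2.2.

(1) *An exact factorization.* For finite $\mathcal M_0,Z$ and $\delta\le1$, choose $A_f,B_\zeta\succeq0$ of size $k$ with $|A_f\bullet B_\zeta-f(\zeta)|\le\delta$. We bound these factors by rescaling, as in [3].

Restrict all matrices to the range of $\sum_\zeta B_\zeta$. Choose a matrix of maximum determinant in $\operatorname{conv}\{B_\zeta\}$ and make it the identity by a congruence, applying the dual congruence to the $A_f$. First-order optimality gives $\operatorname{trace}B_\zeta\le k$. Since the identity is a convex combination of the $B_\zeta$, we also have $\operatorname{trace}A_f\le1+\sup_\Omega f$. Pad the matrices with zeros to restore size $k$.

These bounds are independent of $\mathcal M_0,Z,\delta$. By compactness of the product of the corresponding sets of matrices, there are $A_f,B_\zeta\succeq0$ with

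$$
f(\zeta)=A_f\bullet B_\zeta\qquad(f\in\mathcal M,\ \zeta\in\Omega).
$$

(2) *Semialgebraic factors.* The pairs $(f,A_f)$ lie in a finite-dimensional space. Choose finitely many pairs $(f_j,A_{f_j})$ that span them. The set

$$
\{(\zeta,G)\in\Omega\times\mathbb R^{k\times k}:A_{f_j}\bullet GG^T=f_j(\zeta)\text{ for all }j\}
$$

is semialgebraic and projects onto $\Omega$, so it has a semialgebraic section $G(\zeta)$. By linearity, $f(\zeta)=\|A_f^{1/2}G(\zeta)\|_F^2$ for every $f\in\mathcal M$. Thus every member of $\mathcal M$ is a sum of squares of elements of the span $V$ of the entries of $G$.

(3) *Rescaling at the boundary.* Apply Lemma 2.3 and regard $V$ as a finite-dimensional space of series at $(u_0,0)$. Give $u-u_0$ weight one and $s$ weight three. Choose a basis $e_1,\dots,e_d$ adapted to the filtration by lowest weight. If $e_j$ has lowest weight $\omega_j$, then

$$
e_j^\varepsilon(u,s)=\varepsilon^{-\omega_j}e_j(u_0+\varepsilon u,\varepsilon^3s)
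$$

converges pointwise on $\mathbb R\times(0,\infty)$ to its lowest-weight part $e_j^0$ as $\varepsilon\to0$. The functions $e_j^0$ are linearly independent and have the form allowed in Lemma 2.2.

The polynomial $\varepsilon^6f_*((u-u_0)/\varepsilon,s/\varepsilon^3)$ belongs to $\mathcal M$. By step (2), there is $H_\varepsilon\succeq0$ such that

$$
f_*(\zeta)=e^\varepsilon(\zeta)^TH_\varepsilon e^\varepsilon(\zeta)
$$

at each $\zeta\in\mathbb R\times(0,\infty)$, once $\varepsilon$ is small enough. Choose $d$ points at which the vectors $e^0(\zeta)$ form a basis. Summing the identity over these points shows that $H_\varepsilon$ stays bounded. A limit point $H\succeq0$ gives $f_*=(e^0)^THe^0$, contrary to Lemma 2.2. □

### 2.2. Transfer to (QCQP).

Call $z\in\mathcal F$ an *edge point* if exactly $n-1$ constraints are active at $z$ and their gradients are linearly independent. Label them $g_1,\dots,g_{n-1}$ and put

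$$
s=-g_{n-1},\qquad \tau_i=-g_i\quad(i=1,\dots,n-2).
$$

Choose an affine function $u$ vanishing at $z$ such that $(u,s,\tau)$ are local coordinates. Near $z$, the feasible region is $\{s\ge0,\ \tau\ge0\}$. Let $\xi(u,s)$ be the point with coordinates $(u,s,0)$.

For a polynomial $\psi$, let $J(\psi)\in\mathcal L$ be the part of the Taylor series of $\psi\circ\xi$ of weight at most five. We call $z$, with these choices, *regular* if $J$ maps the affine functions onto $\mathcal L$.

A regular edge point $z$ is *sextic for $P$* if some function $\varphi(x)=x^TPx+p_0^Tx+a_0$ satisfies:

- (S1) $\varphi(\xi(u,s))=\Phi(u^3,s)+\text{terms of weight at least seven}$, with $\Phi$ positive definite;
- (S2) $\partial\varphi/\partial\tau_i>0$ at $z$ for $i=1,\dots,n-2$;
- (S3) $\varphi>0$ on $\mathcal F\setminus\{z\}$.

Write $\rho=|u|+s^{1/3}$ and $|\tau|=\sum_i\tau_i$. By Taylor's theorem, (S1) and (S2) alone provide constants $c_0,C_0>0$ and an open neighborhood $U$ of $z$ such that, on $\mathcal F\cap U$,

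$$
\varphi\ge\Phi(u^3,s)-C_0\rho^7+c_0|\tau|,\qquad \Phi(u^3,s)\ge4c_0\rho^6,\qquad C_0\rho\le c_0.\tag{1}
$$

In particular, $\varphi>0$ on $(\mathcal F\cap U)\setminus\{z\}$.

**Theorem 2.5.** *Let $z$ be sextic for $P$. For every $k$ there are a finite set $Z\subset\Omega$ and constants $c,C,\varepsilon_0>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$ and a shadow $\mathcal R$ of order $k$ contains*

$$
\Gamma\big(\{\xi(\varepsilon u,\varepsilon^3s):(u,s)\in Z\}\big),
$$

*then $v_{\mathcal R}(p)<v(p)-c\varepsilon^6$ for some $p$ with $\|p-p_0\|\le C\varepsilon$. In particular, (QCQP) has no exact SDP relaxation.*

*Proof.* Take $\mathcal M_0,Z,\delta$ from Proposition 2.4, applied to $k+1$ and the form $\Phi$ in (S1). Constants below may depend on these choices, but not on $\varepsilon$ or $\mathcal R$.

For each monomial $\mu\in\mathcal L$, choose an affine function $\ell_\mu$ with $J(\ell_\mu)=\mu$. On $\mathcal F\cap U$ we have $\ell_\mu=\mu+O(\rho^6+|\tau|)$. For $f=\Phi(u^3,s)+\sum_\mu\gamma_\mu\mu\in\mathcal M_0$, define

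$$
\varphi_f=\varphi+\sum_\mu\gamma_\mu\varepsilon^{6-\operatorname{wt}(\mu)}\ell_\mu=x^TPx+p_f^Tx+a_f.
$$

Every exponent of $\varepsilon$ is at least one, so $\|p_f-p_0\|=O(\varepsilon)$. Moreover,

$$
\varphi_f(\xi(\varepsilon u,\varepsilon^3s))=\varepsilon^6f(u,s)+O(\varepsilon^7)\qquad((u,s)\in Z).\tag{2}
$$

We claim that, for small $\varepsilon$,

$$
\varphi_f\ge-C_1\varepsilon^7\quad\text{on }\mathcal F.\tag{3}
$$

On the compact set $\mathcal F\setminus U$ this follows from (S3). On $\mathcal F\cap U$, put $f_\varepsilon(u,s)=\varepsilon^6f(u/\varepsilon,s/\varepsilon^3)\ge0$. The term $c_0|\tau|$ in (1) absorbs the error $O(\varepsilon|\tau|)$, which leaves

$$
\varphi_f\ge f_\varepsilon-C_0\rho^7-C_2\varepsilon\rho^6.
$$

For a sufficiently large constant $R$, the inequality $\rho\ge R\varepsilon$ implies $f_\varepsilon\ge2c_0\rho^6$, since the part of weight six dominates. The right side is then nonnegative for small $\varepsilon$. If $\rho\le R\varepsilon$, the right side is at least $-O(\varepsilon^7)$. This proves (3).

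Now suppose that $v_{\mathcal R}(p_f)\ge v(p_f)-\delta\varepsilon^6/2$ for every $f\in\mathcal M_0$. By (3), the affine functions

$$
\varepsilon^{-6}\big(t+p_f^Tx+a_f+C_1\varepsilon^7\big)+\delta/2
$$

are nonnegative on $\mathcal R$. By (2), their values at the prescribed points are $f(u,s)+\delta/2+O(\varepsilon)$. Lemma 2.1 says that this matrix has psd rank at most $k+1$. For small $\varepsilon$, this contradicts the choice of $\mathcal M_0,Z,\delta$. The theorem follows with $c=\delta/2$. □

**Remark 1.** The failure is local in both $x$ and $p$. For small $h$, a shadow of order $k$ that is valid only within distance $h$ of $z$ still has a gap of at least a constant times $h^6$ for some $p$ near $p_0$. The constant depends on $k$ and the instance. Also, $v$ is continuous and $v_{\mathcal R}$ is upper semicontinuous. Hence each relaxation has a gap on a nonempty open set of linear terms in every neighborhood of $p_0$.

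## 3. The generalized Celis-Dennis-Tapia problem.

In this section all $Q_i$ are positive definite. We first show that sextic points persist when the data change or the point moves along its edge.

**Lemma 3.1.** *Let $z$ be sextic for $P$. For data $(P',g')$ close to $(P,g)$ and $u'$ close to zero, let $z'$ be the point near $z$ with $u(z')=u'$ and $g_1'(z')=\dots=g'_{n-1}(z')=0$. Then $z'$ is sextic for the perturbed problem, with the coordinate $u-u'$.*

*Proof.* By the inverse function theorem, the new coordinates and their inverse depend analytically on $(g',u')$. Thus the new map $J'$ is close to $J$. It remains onto on the affine functions, with uniformly bounded right inverses.

As the perturbation tends to zero, so does $J'(\varphi+x^T(P'-P)x)$. Subtracting an affine function that tends to zero, we obtain a function $\varphi'$ with quadratic part $P'$ and $J'(\varphi')=0$. Conditions (S1) and (S2) follow by continuity.

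The constants and the neighborhood $U$ in (1) can be chosen uniformly, so $\varphi'>0$ on $(\mathcal F'\cap U)\setminus\{z'\}$. The regions $\mathcal F'$ are uniformly bounded, and limits of points of $\mathcal F'\setminus U$ lie in $\mathcal F\setminus U$, where $\varphi>0$. This gives (S3). □

**Proposition 3.2.** *Let $z$ be a regular edge point. For each $r\in\{1,\dots,n\}$ there is a nonempty open set of matrices $P$ with exactly $r$ negative eigenvalues for which $z$ is sextic.*

*Proof.* Translate $z$ to the origin. By regularity, there are linear functions $y_1,\dots,y_4$ with

$$
J(y_1)=u,\qquad J(y_2)=u^2,\qquad J(y_3)=u^3,\qquad J(y_4)=s.
$$

The linear functions whose expansion along $\xi$ has no term of weight at most three form a complementary subspace. Let $y_5,\dots,y_n$ be a basis of it. For $\lambda>0$ and $M\ge1$, put

$$
\varphi_M=\lambda\sum_{i=1}^{n-2}\tau_i+(y_2^2-y_1y_3)+M\sum_{j=3}^ny_j^2.
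$$

Along $\xi$, the terms $u^4$ cancel in $y_2^2-y_1y_3$, and what remains has weight at least seven. Hence (S1) holds with $\Phi(u^3,s)=M(u^6+s^2)$. The derivatives in (S2) all equal $\lambda$.

Fix $\lambda$ so small that the quadratic part of $\varphi_1$ is positive definite on the hyperplane $y_1=0$. The same then holds for all $M\ge1$. On the $y_1$-axis the quadratic part is that of $-\lambda\sum_{i\le n-2}Q_i$, which is negative. Thus the quadratic part of $\varphi_M$ is nonsingular with exactly one negative eigenvalue.

To obtain (S3), choose $U$ as in (1) for $\varphi_1$. Since $\varphi_M\ge\varphi_1$, it remains to consider $\mathcal F\setminus U$. The $y_1$-axis has direction $\partial_u\xi(0,0)$, so it is tangent to the ellipsoid $g_1\le0$ and meets $\mathcal F$ only at the origin. Consequently, at every point of $\mathcal F\setminus U$ where $y_3=\dots=y_n=0$, we have $\varphi_1\ge y_2^2>0$. By compactness, $\varphi_M>0$ on $\mathcal F\setminus U$ for large $M$. With Lemma 3.1, this proves the case $r=1$.

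For general $r$, choose $P$ in the open set just obtained so that $Q_1^{-1/2}PQ_1^{-1/2}$ has simple eigenvalues. Adding $\beta\tau_1$ to $\varphi$, with $\beta\ge0$, preserves (S1)–(S3) and replaces $P$ by $P-\beta Q_1$. For suitable $\beta$ this matrix is nonsingular with $r$ negative eigenvalues. Apply Lemma 3.1 again. □

**Lemma 3.3.** *For almost every system of constraints, the following holds for each $j$ with $7\le j\le n-1$. If some feasible point has at least $j$ active constraints, then some $z\in\mathcal F$ is a regular edge point of the problem restricted to $z+(\mathbb R^{j+1}\times\{0\})$.*

*Proof.* Sard's theorem, applied to the right-hand sides $c_i$, shows that for almost all data the active gradients are linearly independent at every point. Under the hypothesis, and after relabeling, the feasible points where exactly $g_1,\dots,g_j$ are active then form a nonempty manifold of dimension $n-j$.

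Let $D$ be the dimension of the space of all data $g$, without the convexity requirement. Solving for $c_1,\dots,c_j$ identifies

$$
\mathcal I=\{(g,z):g_1(z)=\dots=g_j(z)=0\}
$$

with $\mathbb R^{D+n-j}$. Take $u=x_1-z_1$ and $s=-g_j$. Let $\Delta_1$ be the Jacobian determinant at $z$ of $(u,g_1,\dots,g_j)$ with respect to $x_1,\dots,x_{j+1}$.

Where $\Delta_1\ne0$, implicit differentiation expresses the Taylor coefficients of $\xi$ as polynomials on $\mathcal I$ divided by powers of $\Delta_1$. The determinant of $J(1),J(x_1),\dots,J(x_8)$ in the monomial basis of $\mathcal L$ is therefore $\Delta_2/\Delta_1^a$ for a polynomial $\Delta_2$. The point $z$ is regular in the slice whenever $\Delta_1\Delta_2\ne0$.

This polynomial is not identically zero. Take $z=0$, $s=x_6$, and let $\tau_1,\dots,\tau_{j-1}$ be

$$
x_2-x_1^2,\ \ x_3-x_1x_2,\ \ x_4-x_1x_3,\ \ x_5-x_1x_4,\ \ x_7-x_1x_6,\ \ x_8-x_1x_7,
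$$

followed by $x_9,\dots,x_{j+1}$. Then $\xi=(u,u^2,u^3,u^4,u^5,s,us,u^2s,0,\dots,0)$.

Hence the zero set of $\Delta_1\Delta_2$ has dimension less than $D+n-j$. For $g$ outside a semialgebraic set of dimension less than $D$, its fiber over $g$ has dimension less than $n-j$, so it cannot contain the manifold above. There are only finitely many choices of $j$ and of the labels. □

**Theorem 3.4.** *Let $n\ge8$. For almost every system of $m$ ellipsoidal constraints in $\mathbb R^n$, the following statements hold.*

*(i) If some feasible point has at least $n-1$ active constraints, then for each $r\in\{1,\dots,n\}$ there is a nonempty open set of matrices $P$ with exactly $r$ negative eigenvalues for which no SDP relaxation is exact for all $p$.*

*(ii) If some feasible point has at least seven active constraints, then for every $k$ there is a matrix $P$ with exactly one negative eigenvalue for which no SDP relaxation of order $k$ is exact for all $p$.*

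*Proof.* (i) Combine Lemma 3.3 for $j=n-1$, Proposition 3.2 and Theorem 2.5.

(ii) Apply Lemma 3.3 with $j=7$ and translate $z$ to the origin. Proposition 3.2 gives an $8\times8$ matrix $P_0$ with one negative eigenvalue for which the origin is sextic in the slice $E=\mathbb R^8\times\{0\}$. Let $v_E$ be the value function on this slice. By Theorem 2.5, there are a compact set $K\subset\mathbb R^8$ and $\gamma>0$ such that every relaxation of order $k$ of the slice problem has gap greater than $\gamma$ at some $p\in K$.

Let $v_M(p)$ be the optimal value over $\mathcal F$ for the matrix $P_0\oplus MI$ and the linear term $(p,0)$. Since $\mathcal F$ is compact, $v_M(p)$ increases to $v_E(p)$ as $M\to\infty$. By Dini's theorem, $v_M\ge v_E-\gamma$ on $K$ for large $M$. An exact relaxation of order $k$ for $P_0\oplus MI$, intersected with $\{x\in E\}$, would have gap at most $\gamma$ on $K$. This is impossible. □

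**Example 1.** Let $n=8$ and

$$
x^TPx=-x_1^2-2x_1x_3+\sum_{j=2}^8x_j^2.
$$

This form is positive definite on $x_1=0$ and negative on the $x_1$-axis, so $r=1$. Define

$$
\begin{gathered}
\sigma=x_2-\|x\|^2,\qquad h_1=x_3-x_1x_2,\qquad h_2=x_4-x_1x_3,\\
h_3=x_5-x_1x_4,\qquad h_4=x_7-x_1x_6,\qquad h_5=x_8-x_1x_7,
\end{gathered}
$$

and impose the seven constraints

$$
\begin{aligned}
\tau_1&=\sigma+h_1\ge0,\\
\tau_j&=\sigma-h_1+\tfrac12h_j\ge0,\qquad j=2,\dots,5,\\
\tau_6&=\sigma-h_1-\tfrac12(h_2+h_3+h_4+h_5)\ge0,\\
s&=\sigma+x_6\ge0.
\end{aligned}
$$

The quadratic part of each of $-\tau_j$ and $-s$ has the form $\|x\|^2+x_1a^Tx$ with $a_1=0$ and $\|a\|^2\le2$. Thus all seven constraints define ellipsoids. The point $(0,\frac12,0,\dots,0)$ is strictly feasible.

The origin is an edge point, and we take $u=x_1$. The equations $\tau=0$ are equivalent to $\sigma=h_1=\dots=h_5=0$. They give

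$$
\big(J(x_1),\dots,J(x_8)\big)=(u,\ u^2+u^4,\ u^3+u^5,\ u^4,\ u^5,\ s,\ us,\ u^2s),
$$

so the origin is regular. For $\varphi=x^TPx+x_2$, expansion verifies the identity

$$
\varphi=(1+2x_2)\sigma-2x_1h_1+2x_2\sum_{j=2}^8x_j^2+2\sum_{j=3}^8x_j^2.\tag{4}
$$

It gives (S1) with $\Phi(u^3,s)=4u^6+2s^2$. At the origin, $\varphi$ has the same gradient as $\sigma=\frac12\tau_1+\frac1{10}(\tau_2+\dots+\tau_6)$, which proves (S2).

On $\mathcal F$ we have $\sigma\ge|h_1|$. Therefore $x_2\ge x_1^2$ and $1+2x_2\ge2|x_1|$. By (4), $\varphi\ge2x_2^3+2\sum_{j\ge3}x_j^2$, which proves (S3).

This instance has no exact SDP relaxation. By Lemma 3.1, neither has any instance with sufficiently close data. In particular, the compact convex set $\operatorname{conv}\Gamma(\mathcal F)\subset\mathbb R^9$ is not a shadow.

**Remark 2.** Simultaneous diagonalizability does not remove the obstruction. Rotate $x$ to diagonalize $P$, and introduce the variables $Q_i^{1/2}x$ through linear equations. All quadratic forms become diagonal, the constraints remain convex, and $r$ is unchanged. An exact relaxation of the new problem would project to one of the old problem. Thus, even in the diagonal setting where [21, Theorem 2.4] matches the classical SDP bound, there may be no exact SDP relaxation.

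## 4. The dimension of spatial branching.

Call a shadow $\mathcal R$ *gap-free* if $v_{\mathcal R}(p)\ge v(p)$ for all $p$. Call a family $(\mathcal R_\theta)_{\theta\in\mathbb R^d}$ *semialgebraic* if $\{(\theta,x,t):(x,t)\in\mathcal R_\theta\}$ is semialgebraic.

A *$d$-parameter scheme* consists of finitely many such families of shadows of bounded order whose members together cover $\Gamma(\mathcal F)$. Empty members are allowed. The scheme is *exact* if every member is gap-free. Equivalently, the infimum of its subproblem values equals $v(p)$ for every $p$. The leaves of a finite branching tree form a scheme with $d=0$.

An exact $r$-parameter scheme always exists. Write $P=P_1-W^TW$ with $P_1\succeq0$ and $W\in\mathbb R^{r\times n}$, and take

$$
\mathcal R_\theta=\{(x,t):x\in\mathcal F,\ Wx=\theta,\ t\ge x^TP_1x-\|\theta\|^2\}.
$$

This is the family that the algorithm of [21] searches by subdividing boxes. To bound the number of parameters from below, we find points of which any gap-free subproblem can contain only a few.

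**Lemma 4.1.** *Suppose that an instance with ellipsoidal constraints has a sextic point. Fix finitely many semialgebraic families of gap-free shadows of order $k$. There is $M$ such that, for every $N$, one can choose $N$ distinct points of $\Gamma(\mathcal F)$ with at most $M$ in any member of these families.*

*Proof.* On a small rectangle, the map $\xi$ is semialgebraic. For a member $\mathcal R$, let $S_{\mathcal R}$ be the set of $(u,s)$ in this rectangle, with $s\ge0$, for which the graph point over $\xi(u,s)$ lies in $\mathcal R$.

By quantifier elimination, the sets $S_{\mathcal R}$ are described by sign conditions on boundedly many polynomials of bounded degree. Let $\Psi_{\mathcal R}(u,s)$ be the product of those polynomials that are not identically zero. Its degree is at most some $D$ independent of $\mathcal R$. Membership in $S_{\mathcal R}$ is constant on every connected set where $\Psi_{\mathcal R}$ has no zero.

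By Lemma 3.1, we can choose distinct small numbers $u_1,\dots,u_N$ such that all points $\xi(u_i,0)$ are sextic. Let $Z_i$ be the finite sets supplied by Theorem 2.5, and let $\beta>0$ be a lower bound for their second coordinates. For small $\eta>0$, put

$$
\Omega_i=[u_i-\eta^i,u_i+\eta^i]\times[\beta\eta^{3i},\eta^{3i}].
$$

Theorem 2.5 with $\varepsilon=\eta^i$ shows that no $S_{\mathcal R}$ contains $\Omega_i$. Therefore, if $S_{\mathcal R}$ meets $\Omega_i$, then $\Psi_{\mathcal R}$ has a zero in $\Omega_i$.

We claim that, for small $\eta$, no nonzero polynomial of degree at most $D$ has zeros in $(D+1)^2$ of these rectangles. Let $I$ be an index set of that size and take $(u_i',s_i')\in\Omega_i$ for $i\in I$. Evaluate the monomials $u^as^b$, $0\le a,b\le D$, at these points.

Expand the determinant of the resulting matrix along the groups of columns with equal $b$. There is one term for each ordered partition $I=I_0\cup\dots\cup I_D$ into sets of size $D+1$. Up to sign, it is a product of Vandermonde determinants in the $u_i'$, multiplied by $\prod_b\prod_{i\in I_b}(s_i')^b$. Its absolute value lies between positive constant multiples of

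$$
\eta^{\,3\sum_b b\sum_{i\in I_b}i}.
$$

The exponent has a unique minimizer, which assigns the largest indices to $I_0$, the next largest to $I_1$, and so on. That term dominates as $\eta\to0$, uniformly in the chosen points. The determinant is therefore nonzero, which proves the claim.

The graph points over $\xi(u_i,\eta^{3i})$ now have the required property, with $M=(D+1)^2$. □

In particular, for the instances of Theorem 3.4(i) and Example 1, no finite tree with SDP relaxations at its leaves is exact for all $p$, whatever branching rule is used.

**Theorem 4.2.** *For every $r\ge1$ there is an instance of (QCQP) with $10r$ variables, $11r$ convex constraints and a negative semidefinite Hessian of rank $r$ that has an exact $d$-parameter scheme if and only if $d\ge r$.*

*Proof.* Let $\mathcal F$, $P$ and $v$ refer to Example 1. Write $x^TPx=x^TP_1x-w(x)^2$, where $w(x)=x_1+x_3$ and $P_1\succeq0$. Choose $B$ larger than the maxima of $x^TP_1x$ and $w(x)^2$ on $\mathcal F$.

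The new instance has variables $y=(x^j,a_j,b_j)_{j=1}^r$, quadratic objective part $-\sum_jw(x^j)^2$, and constraints

$$
x^j\in\mathcal F,\qquad (x^j)^TP_1x^j\le a_j\le B,\qquad w(x^j)^2\le b_j\le B.
$$

We have seen that $r$ parameters suffice. Suppose that an exact $d$-parameter scheme is given, and define

$$
\pi_j(y,t)=\Big(x^j,\ t+a_j+\sum_{i\ne j}b_i\Big).
$$

For every $p\in\mathbb R^8$ and every feasible $y$,

$$
-\sum_iw(x^i)^2+a_j+\sum_{i\ne j}b_i+p^Tx^j\ \ge\ (x^j)^TPx^j+p^Tx^j\ \ge\ v(p).
$$

Each member $\mathcal R_\theta$ is gap-free, so $\pi_j(\mathcal R_\theta)$ is gap-free for Example 1. Apply Lemma 4.1 to these finitely many projected families. We obtain $M$ and, for each $N$, graph points $z_1,\dots,z_N$.

For every tuple $(i_1,\dots,i_r)\in\{1,\dots,N\}^r$, the new instance has a graph point whose image under $\pi_j$ is $z_{i_j}$ for all $j$. It is obtained by setting each $a_j$ and $b_j$ to its lower bound. Hence the product sets

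$$
T_\theta=\prod_{j=1}^r\{i:z_i\in\pi_j(\mathcal R_\theta)\}
$$

cover $\{1,\dots,N\}^r$. Each has at most $M^r$ elements.

By quantifier elimination, $T_\theta$ is determined by the signs of $O(N)$ polynomials in $\theta$ whose degrees are bounded independently of $N$. For fixed degree and fixed $d$, a system of $L$ polynomials in $d$ variables has $O(L^d)$ sign patterns [14]. There are thus only $O(N^d)$ distinct sets $T_\theta$, and

$$
N^r\le M^r\cdot O(N^d).
$$

Letting $N\to\infty$ gives $d\ge r$. □

## 5. Conclusion.

A single negative eigenvalue can prevent every SDP relaxation from being exact for all linear terms. This occurs on an open set of generalized CDT instances with eight variables and seven ellipsoids. With $r$ negative eigenvalues, exact semialgebraic schemes of bounded-size SDPs need $r$ parameters in the worst case.

These results concern formulations that serve all linear terms at once. They do not restrict methods that adapt their cuts to a given $p$, and they are compatible with approximation schemes for fixed $r$, such as the one for linear constraints in [15]. We have not determined the smallest $n$ and $m$ for which the obstruction occurs. In particular, our argument does not decide the case of two ellipsoids and a fixed Hessian with one negative eigenvalue.
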